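# Nestedness from log-concavity in unequal dimensional optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal transport from an $m$-dimensional space of types to a bounded convex set of strategies of any dimension $n<m$, when $n$ of the characteristics range over all of $\mathbb R^n$. Under global nondegeneracy and derivative bounds on the cost and the source, we prove that every sufficiently log-concave target is nested. The potential then solves a local equation, and it is smooth when the data are. No index structure or Ma–Trudinger–Wang condition is needed. For costs quadratic in the strategy, the threshold is dimension free, its constant is optimal, and the result extends Caffarelli's contraction theorem to unequal dimensions. Under corresponding convexity assumptions we obtain nestedness and smoothness, for every $n$, in several variational problems of Nenna and Pass: Cournot–Nash equilibria with entropic congestion, minimization over the source or both marginals for quadratic costs, and hedonic pricing with one higher dimensional side.

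## 1. Introduction

We consider functionals
$$\mathcal J(\mu,\nu)=\mathcal T_c(\mu,\nu)+\mathcal F(\nu)+\mathcal G(\mu),\qquad \mathcal T_c(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma .$$
Here $\mu$ is a distribution of types on $X\subseteq\mathbb R^m$, $\nu$ is a distribution of strategies on $Y\subseteq\mathbb R^n$, $\Pi(\mu,\nu)$ is the set of their couplings, and $m>n$. Minimizers describe Cournot–Nash equilibria [3] and hedonic markets [6].

McCann and Pass [16] showed that the Kantorovich potential on $Y$ solves a nonlocal Monge–Ampère equation, which becomes local when the model is *nested*. For $n=1$ this condition is due to Chiappori, McCann and Pass [7]. It cannot be expected for all marginals: Pass [19] showed that continuity of the optimal map for all smooth marginals essentially forces $c$ to depend on $x$ through an $n$-dimensional index.

Nenna and Pass [17] (see also [18]) asked when minimizers of $\mathcal J$ are nested. For $n=1$ they proved that a lower bound on the target density suffices, and that congestion can supply such a bound. For $n\ge2$ they treated convex potential and interaction energies without congestion. We know of no published criterion for $n\geq 2$ that covers prescribed marginals, congestion or hedonic pricing, beyond index costs and symmetric examples. Smoothness and uniform ellipticity of the potential for $n\ge2$ are left open in [16].

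We show that the right assumption in higher dimensions is a lower bound on the *log-concavity* of the target. Our types have the form $x=(b,z)\in\mathbb R^n\times Z$. The model case is
$$c(x,y)=\tfrac12\,y\cdot A_zy-b\cdot y,\qquad \mu=e^{-U(b,z)}\,db\,\sigma(dz),\qquad D^2_{bb}U\le\beta I, \tag{1}$$
in which agents differ in a taste $b$ and a curvature $A_z$. We call $\nu=\bar\nu\,dy$ *$\alpha$-log-concave* if $\bar\nu>0$ on $Y$ and $\log\bar\nu+\alpha|y|^2/2$ is concave.

**Main results.** We work under the hypotheses (H1)–(H3) of Section 2.

- Theorem 6 is a criterion for nestedness in every dimension. By Corollary 7, it applies to all sufficiently log-concave targets whenever $(c,\mu)$ satisfies the derivative bounds (B) below. Corollary 9 gives a smooth potential and optimal map for smooth data.
- Theorem 10 treats (1) with $0\le A_z\le\delta I$. Every $\alpha$-log-concave target is nested if $\alpha>\beta\delta^2$, and the constant is optimal.
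- Theorem 13 gives nestedness when $\mathcal F$ is $\varepsilon$ times the entropy plus $\kappa$-convex potential and interaction terms, with $\kappa$ large enough. For (1) the condition is $\kappa>\varepsilon\beta\delta^2$, again with the optimal constant.
- Theorem 15 covers minimization over $\mu$ and over $(\mu,\nu)$ for the cost (1), with $\mathcal G$ a relative entropy. In this setting it answers the question on higher regularity raised after [17, Theorem 22].
- Theorem 16 gives nestedness and smooth prices in hedonic markets with $n$-dimensional goods, buyers of any dimension, and sufficiently log-concave $n$-dimensional sellers.
- Proposition 18 shows that for $n\ge2$ nestedness can be destroyed by uniformly small changes of the target density, however large that density is.

Unlike [17], we need $b$ to range over all of $\mathbb R^n$, as in Caffarelli's theorem. Remark 11 shows that the criterion fails on a disc.

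**Related work.** For constant $A_z$, Theorem 10 is Caffarelli's contraction theorem [4]. See [9, 10, 11, 2] for other proofs and extensions, which concern the squared distance in equal dimensions. We prove convexity of the potential by comparing it with its convex envelope, using convexity of the operator in the inverse Hessian. This idea is due to Alvarez, Lasry and Lions [1]. The same inverse convexity is familiar for the J-equation [8]. What we add is that the local operator of [16] has this structure, and that a mass comparison lets one exploit it without knowing that the potential solves any local equation.

**Organization of the paper.** Section 2 deals with the transport problem, Section 3 with congestion, and Section 4 with hedonic pricing. The appendix contains Proposition 18.

## 2. Optimal transport with a target of any dimension

Let $Y\subset\mathbb R^n$ be bounded, open and convex, and let $X=\mathbb R^n\times Z$ with $Z\subseteq\mathbb R^{m-n}$ open. Let $\mu=e^{-U}db\,\sigma(dz)$ be a probability measure, where $\sigma$ is a probability measure of full support on $Z$. We assume:

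- **(H1)** $c$ is smooth on $X\times\bar Y$, $D^2_{yy}c$ is bounded, and $\max_{y}|c(\cdot,y)|\in L^1(\mu)$.
- **(H2)** Each map $b\mapsto-D_yc(b,z,y)$ is a diffeomorphism of $\mathbb R^n$, with inverse $p\mapsto\chi(y,p,z)$.

Set
$$A(y,p,z)=D^2_{yy}c(\chi,z,y),\qquad r(y,p,z)=e^{-U(\chi,z)}\,|\det D_p\chi| .$$
Differentiating $D_yc(\chi,z,y)=-p$ gives $D_y\chi=(D_p\chi)A$. We also assume:

- **(H3)** $A$ and $\log r$ are Lipschitz in $(y,p)$ on bounded sets, uniformly in $z$.

We call $(c,\mu)$ *smooth* if all derivatives of positive order of $A$ and $\log r$ in $(y,p)$ exist and are locally bounded, uniformly in $z$.

A *best response* of $x$ to a function $\psi$ is a minimizer of $c(x,\cdot)+\psi$ on $\bar Y$. A *potential* for $(c,\mu,\nu)$ is a lower semicontinuous, semiconvex, $\nu$-integrable function $\psi:\bar Y\to(-\infty,\infty]$, finite on $Y$, such that some plan in $\Pi(\mu,\nu)$ uses only best responses. Thus $-\psi$ is the Kantorovich potential of [17], and the optimal plans are exactly those using best responses.

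If $\bar\nu>0$ a.e., a potential exists, because the dual problem is attained by a $c$-conjugate pair under (H1) [20, Theorem 5.10]. It is unique up to a constant, since $D\psi(y)=-D_yc(x,y)$ almost everywhere for an optimal plan.

**Definition 1** ([16, 17]). The model $(c,\mu,\nu)$ is *nested* if, for $\nu$-a.e. $y$, the potential is differentiable at $y$ and $y$ is a best response of every $x$ with $D_yc(x,y)=-D\psi(y)$.

In our coordinates, the local equation of [16] is
$$G(y,D\psi,D^2\psi)=\bar\nu(y),\qquad G(y,p,Q):=\int_Z\det\big(A(y,p,z)+Q\big)\,r(y,p,z)\,\sigma(dz). \tag{2}$$

Adding a function of $y$ to $c$ subtracts it from $\psi$, and changes neither the optimal plans nor nestedness. For $c_a:=c+a|y|^2/2$, the functions $A$ and $r$ become
$$A(y,p+ay,z)+aI\quad\text{and}\quad r(y,p+ay,z). \tag{3}$$

### 2.1 A convexity property of the local operator

We write $\mathbb S_+$ for the positive definite $n\times n$ matrices, $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for the operator norm.

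**Definition 2.** The pair $(c,\mu)$ satisfies $(C_K)$ if $A\ge\lambda I$ for some $\lambda>0$ and, for every $p$,
$$(y,P)\mapsto\log G(y,p,P^{-1})+\tfrac K2|y|^2\quad\text{is convex on }Y\times\mathbb S_+ .$$

**Lemma 3.** Let $A\ge\lambda I$ with $\lambda>0$, and let $k_0,k_1,k_2\ge0$. Suppose that $\log r+k_0|y|^2/2$ is convex in $y$, and that $|\partial_eA|\le k_1$ and $\partial_e^2A\ge-k_2I$ for every unit direction $e$ in the $y$ variable. Then $(C_K)$ holds with
$$K=k_0+nk_2/\lambda+2k_1^2/\lambda^2 .$$

*Proof.* Fix $p$ and $z$, and let $(y,P)$ move affinely. Put $Q=P^{-1}$, $M=A+Q$ and $|L|_M^2=\operatorname{tr}(M^{-1}LM^{-1}L)$. Whenever $A\geq0$,
$$\ddot Q=2\dot QQ^{-1}\dot Q\ge2\dot QM^{-1}\dot Q .$$
Hence
$$(\log\det M)''\ge 2|\dot Q|_M^2+\operatorname{tr}(M^{-1}\ddot A)-|\dot Q+\dot A|_M^2\ge\operatorname{tr}(M^{-1}\ddot A)-2|\dot A|_M^2 . \tag{4}$$
Since $M\ge\lambda I$, the right side is at least $-(K-k_0)|\dot y|^2$. So $\det(M)\,r\,e^{K|y|^2/2}$ is log-convex in $(y,P)$ for each $z$. By Hölder's inequality, so is its integral. ∎

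Consider the following bounds.

- **(B)** The first and second derivatives of $A$ in $(y,p)$ are bounded, and $\log r$ is semiconvex in $(y,p)$, with constants independent of $(y,p,z)$.

By (3) and Lemma 3, (B) implies that $(c_a,\mu)$ satisfies $(C_K)$ for some $K$, whenever $c_a$ is uniformly convex in $y$.

**Example 4.** Let $Z$ be bounded and let $c_0$ be *any* smooth cost on $\bar Z\times\bar Y$. Put $c=c_0(z,y)-b\cdot y$, where $b$ is an integrable taste shock independent of $z$, with $DU$ and $D^2U$ bounded. Logistic shocks are an example. Then $A=D^2_{yy}c_0$ and $\log r=-U(p+D_yc_0)$, so (H1)–(H3) and (B) hold. The choice $c_0=-z\cdot g(y)$ is transport onto the graph of $g$ for the squared Euclidean distance.

**Example 5.** For (1), with $z\mapsto A_z$ smooth, bounded and symmetric, we have $A=A_z$ and $\log r=-U(p+A_zy,z)$. The bound on $U$ means that $U-\beta|b|^2/2$ is concave in $b$. If $0\le A_z\le\delta I$ and $\lambda>0$, Lemma 3 shows that $(c_\lambda,\mu)$ satisfies $(C_K)$ with
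$$K=\beta(\delta+\lambda)^2 .$$

### 2.2 A sufficient condition for nestedness

We allow the target density to depend on the potential, as it does in Section 3.

**Theorem 6.** Assume $(C_K)$. Let $\Gamma:Y\times\mathbb R\to(0,\infty)$ be nondecreasing in its second variable, with $\log\Gamma(y,t)+K|y|^2/2$ concave in $(y,t)$. Suppose that $\psi$ is a potential for $(c,\mu,\nu)$ and that $\bar\nu(y)=\Gamma(y,\psi(y))$. Then:

1. $\psi$ is convex and the model is nested.
2. $\psi\in C^{1,1}_{\rm loc}(Y)$, it has no subgradients on $\partial Y$, and it solves (2) a.e.
3. Every $x$ has a unique best response $T(x)\in Y$, and
$$|T(x)-T(x')|\le\lambda^{-1}\max_y|D_yc(x,y)-D_yc(x',y)| . \tag{5}$$

*Proof.* Let $\phi(p)=\max_{\bar Y}\{p\cdot y-\psi(y)\}$. This function is convex and Lipschitz on $\mathbb R^n$, and $\tilde\psi=\phi^*\le\psi$ is the convex envelope of $\psi$. We will show that $\tilde\psi$ is also a potential.

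Let $\Omega$ be the set of full measure on which $\phi$ is twice differentiable in Alexandrov's sense. For $p\in\Omega$ put
$$y(p)=D\phi(p),\qquad P(p)=D^2\phi(p),\qquad t(p)=p\cdot y(p)-\phi(p).$$
Then $y(p)$ is the only maximizer in the definition of $\phi(p)$, and $t(p)=\psi(y(p))$. The map $y$ is countably Lipschitz on $\Omega$, so the area formula applies to it.

*Step 1: an inequality at contact points.* Fix $p\in\Omega$ and $z\in Z$. Let $S_z(p)=\chi(y(p),p,z)$ and $x=(S_z(p),z)$. The convex function $c(x,y)+p\cdot y$ is critical at $y(p)$, and $\psi(y)-p\cdot y$ has its only minimum there. So $y(p)$ is the only best response of $x$.

Since $p=-D_yc(x,y(p))$, the map $S_z$ is injective. Its derivative is $D_p\chi\,(I+AP)$. For compact $B\subset\Omega$, the area formula therefore gives
$$\int_B\int_Z\det(I+AP)\,r\,d\sigma\,dp\;\le\;\nu(y(B))\;\le\;\int_B\bar\nu(y(p))\det P(p)\,dp,$$
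where $A$ and $r$ are evaluated at $(y(p),p,z)$, and $\bar\nu=0$ on $\partial Y$. The inner integral on the left is positive. Hence, for a.e. $p$, we have $y(p)\in Y$, $P(p)\in\mathbb S_+$, and
$$G\big(y(p),p,P(p)^{-1}\big)\le\Gamma\big(y(p),t(p)\big). \tag{6}$$

*Step 2: mollification.* Let $\theta_\eta$ be an even mollifier supported in $B_\eta$, with $\eta\le1$. Put $\phi_\eta=\phi*\theta_\eta\ge\phi$, $y_\eta=D\phi_\eta$ and $P_\eta=D^2\phi_\eta$. Then $y_\eta=y*\theta_\eta\in Y$. Also $P_\eta\ge P*\theta_\eta>0$, because the singular part of $D^2\phi$ is nonnegative.

Fix $R$ and let $|p|\le R$. Below, $C$ may depend on $R$ but not on $\eta$. By (H3) and $A\ge\lambda I$,
$$G(y,p,Q)\le e^{C\eta}G(y,p',Q)\qquad\text{for }y\in Y,\ Q\ge0,\ |p'-p|\le\eta .$$
Consider the function
$$(y,P,t)\mapsto\log G(y,p,P^{-1})-\log\Gamma(y,t).$$
It is convex by hypothesis, and nonincreasing in $P$ and in $t$. By (6), it is at most $C\eta$ at $(y(p'),P(p'),t(p'))$ for a.e. $p'\in B_\eta(p)$. Moreover,
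$$t*\theta_\eta(p)\le p\cdot y_\eta(p)-\phi(p)+C\eta\le\min\{\tilde\psi(y_\eta(p)),C\}+C\eta .$$
Jensen's inequality now yields, for all $|p|\le R$,
$$G(y_\eta,p,P_\eta^{-1})\le\Gamma_\eta(y_\eta),\qquad\Gamma_\eta(y):=e^{C\eta}\,\Gamma\big(y,\min\{\tilde\psi(y),C\}+C\eta\big). \tag{7}$$
By concavity, $\Gamma$ is continuous, and bounded on bounded sets. So the $\Gamma_\eta$ are uniformly bounded, and
$$\lim_{\eta\to0}\Gamma_\eta(y)\le\Gamma(y,\psi(y))=\bar\nu(y).$$

*Step 3: comparison of masses.* Let $T_\eta(x)$ and $\tilde T(x)$ be the best responses to the convex functions $\phi_\eta^*$ and $\tilde\psi$. They are unique because $c$ is uniformly convex in $y$. Since $\tilde\psi-C\eta\le\phi_\eta^*\le\tilde\psi$, uniform convexity also gives $T_\eta\to\tilde T$.

Let $X_R=\{x:\max_y|D_yc(x,y)|\le R\}$. For $x=(b,z)\in X_R$, the vector $p=-D_yc(x,T_\eta(x))$ is a subgradient of $\phi_\eta^*$ at $T_\eta(x)$. Thus $|p|\le R$, $T_\eta(x)=y_\eta(p)$ and $b=\chi(y_\eta(p),p,z)$.

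Let $\zeta\ge0$ be continuous on $\bar Y$. We change variables as in Step 1, then use (7) and the injectivity of $y_\eta$:
$$\int_{X_R}\zeta(T_\eta)\,d\mu\le\int_{|p|\le R}\zeta(y_\eta)\,G(y_\eta,p,P_\eta^{-1})\det P_\eta\,dp\le\int_Y\zeta\,\Gamma_\eta\,dy .$$
Letting $\eta\to0$ and then $R\to\infty$ gives $\tilde T_\#\mu\le\nu$. Both are probability measures, so they are equal.

Hence $\tilde\psi$ is a potential, and by uniqueness $\psi$ is convex. Each $c(x,\cdot)+\psi$ is then convex, so its critical points are minimizers. This is nestedness.

*Step 4: second derivatives.* We have
$$G(y,p,P^{-1})\ge\lambda^{n-1}\|P^{-1}\|\int_Z r\,d\sigma .$$
By (6) and (H3), $\|P(p)^{-1}\|$ is essentially bounded on bounded sets. So $\phi$ is uniformly convex on every ball.

It follows that $\psi\in C^{1,1}_{\rm loc}(Y)$ and that $\partial\psi(y)$ never has two elements. At a boundary point, a nonempty subdifferential would contain a ray, so it is empty there. Hence $T(X)\subset Y$.

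The map $y\mapsto\chi(y,D\psi(y),z)$ is therefore a locally Lipschitz bijection from $Y$ onto $\mathbb R^n$, with inverse $T(\cdot,z)$. Its derivative is $D_p\chi\,(A+D^2\psi)$, so the area formula gives (2).

Finally, let $y=T(x)$ and $y'=T(x')$. The gradient of the $\lambda$-convex function $c(x,\cdot)+\psi$ vanishes at $y$, and equals $D_yc(x,y')-D_yc(x',y')$ at $y'$. This gives (5). ∎

**Corollary 7.** If (B) holds, there is $K=K(c,\mu)$ such that $(c,\mu,\nu)$ is nested for every $K$-log-concave $\nu$.

*Proof.* Choose $a$ and $K$ so that $(c_a,\mu)$ satisfies $(C_K)$, and apply Theorem 6 with $\Gamma(y,t)=\bar\nu(y)$. ∎

We have used no bound on the derivatives of $\bar\nu$ beyond log-concavity, and no smoothness of $\partial Y$. Nor does (B) impose a sign on the Ma–Trudinger–Wang tensor [15]. This is consistent with Loeper's necessity theorem [14], which concerns regularity for *all* smooth marginals.

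### 2.3 Higher regularity

The operator in (2) need not be concave in $D^2\psi$. It becomes concave after a Legendre transform.

**Lemma 8.** Let $\psi$ be $C^{1,1}$ on a ball $B$, with $0\le D^2\psi\le\Lambda I$, and let $H(y,\psi,D\psi,D^2\psi)=0$ a.e. Let $J$ be the closure of $\{(y,\psi(y),D\psi(y)):y\in B\}$. Suppose that $H$ is smooth and $D_QH>0$ near $J\times\{0\le Q\le\Lambda I\}$. Suppose also that, for some $s>0$ and every $j\in J$,
$$P\mapsto H(j,P^{-1}-sI)\quad\text{is convex on }\mathcal K=\{(\Lambda+s)^{-1}I\le P\le s^{-1}I\}.$$
Then $\psi\in C^\infty(B)$.

*Proof.* The change of variable $q=D\psi(y)+sy$ is bi-Lipschitz. On its image, the Legendre transform $w$ of $\psi+s|y|^2/2$ is $C^{1,1}$, with $D^2w\in\mathcal K$ a.e. It solves $E(q,D^2w)=0$ a.e., where
$$E(q,P)=-H(j(q),P^{-1}-sI)$$
and $j(q)\in J$ is Lipschitz in $q$. The function $E$ is concave in $P$, and $D_PE>0$. Extend it to all symmetric matrices by
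$$\hat E(q,M)=\min_{P\in\mathcal K}\big\{E(q,P)+\operatorname{tr}\big(D_PE(q,P)(M-P)\big)\big\}.$$
This operator is concave and uniformly elliptic, and
$$|\hat E(q,M)-\hat E(q',M)|\le C|q-q'|(1+|M|).$$
By Bony's maximum principle [13], a $C^{1,1}$ a.e. solution is a viscosity solution. Viscosity solutions for operators with these three properties are locally $C^{2,\theta}$ for some $\theta>0$ [5, Theorems 6.6 and 8.1]. So $w$ and $\psi$ are locally $C^{2,\theta}$, and Schauder theory [12, Lemma 17.16] gives smoothness. ∎

**Corollary 9.** In Theorem 6, suppose that $(c,\mu)$ and $\Gamma$ are smooth. Then $\psi\in C^\infty(Y)$, and $T:X\to Y$ is a smooth submersion.

*Proof.* Apply Lemma 8 with $H=\log G-\log\Gamma$ and $s=\lambda$. The required convexity follows from Hölder's inequality and (4), used with the constant matrix $A-\lambda I\ge0$. Then apply the implicit function theorem to $D_yc(x,y)+D\psi(y)=0$. ∎

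### 2.4 The threshold for quadratic costs

For the model (1), define
$$\delta=2\min_{B=B^{T}}\sup_z\|A_z-B\|,\qquad d=\sup_{z,z'}\|A_z-A_{z'}\| .$$
We always have $\delta/2\le d\le\delta$. Equality $d=\delta$ holds, for instance, if the $A_z$ commute or form a centrally symmetric set. In those cases the next theorem gives the exact threshold for Gaussian tastes, whatever $\sigma$ is.

**Theorem 10.** Consider the model (1).

1. If $\nu$ is $\alpha$-log-concave and $\alpha>\beta\delta^2$, the model is nested, and
$$|T(b,z)-T(b',z)|\le\frac{|b-b'|}{\sqrt{\alpha/\beta}-\delta}.$$
2. Let $b\sim N(0,\beta^{-1}I)$ be independent of $z$. If $0<\alpha<\beta d^2$, there are a box $Y$ and an $\alpha$-log-concave $\nu$ on $Y$ for which the model is not nested.

*Proof.* For the first part, add a quadratic function of $y$ to $c$ so that $0\le A_z\le\delta I$. Then use Example 5 and Theorem 6 with $\lambda=\sqrt{\alpha/\beta}-\delta$.

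For the second, choose a unit vector $e$ such that $a_z=e\cdot A_ze$ has oscillation greater than $\sqrt{\alpha/\beta}$. After adding a multiple of $|y|^2$ to $c$, we have $\inf a_z=0$. Let $\Phi$ be the standard normal distribution function. For each $h>0$, $\Phi(\xi+h)/\Phi(\xi)\to\infty$ as $\xi\to-\infty$. So we can fix a large $s$ with
$$\int_Z\Phi\big(\sqrt\beta\,a_z-\sqrt\alpha\,s\big)\,d\sigma>\Phi\big(\sqrt\alpha-\sqrt\alpha\,s\big). \tag{8}$$

Let $\nu_k$ be $N(se,\alpha^{-1}I)$ conditioned on a box centred at $0$, of length $k$ along $e$ and width $1/k$ in the other directions. Suppose all these models are nested, with potentials $\psi_k$. For every $z''$, the function $\psi_k+\frac12y\cdot A_{z''}y$ then has a supporting plane at a.e. point, so it is convex. Writing $p=b-A_zy$, any two points in the support of an optimal plan satisfy
$$(p-p')\cdot(y-y')\ge-(y-y')\cdot A_{z''}(y-y')\qquad\text{for all }z''.$$

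This passes to a weak limit of the plans. In the limit, $y=te$ with $t\sim N(s,\alpha^{-1})$. Since $\inf a_z=0$, the pair $(t,\,b\cdot e-a_zt)$ lies in the completed graph of a nondecreasing function $q:\mathbb R\to\mathbb R$.

As $a_z\ge0$, the event $\{t<t_0\}$ agrees up to a null set with $\{b\cdot e\le q(t_0)+a_zt_0\}$. Therefore
$$\Phi\big(\sqrt\alpha\,(t_0-s)\big)=\int_Z\Phi\big(\sqrt\beta\,(q(t_0)+a_zt_0)\big)\,d\sigma .$$
Taking $t_0=0$ gives $\sqrt\beta\,q(0)=-\sqrt\alpha\,s$. Taking $t_0=1$ and using $q(1)\ge q(0)$ contradicts (8). ∎

**Remark 11.** On a bounded type space, no amount of log-concavity need suffice. Let $\mu$ be uniform on the unit disc, let $c=zy^2/2-by$, and let $\nu$ be $N(0,\alpha^{-1})$ conditioned on $(-R,R)$. Nestedness in the sense of [7] requires the caps $\{b-zy\ge k(y)\}$ of mass $\nu((y,R))$ to decrease with $y$.

The cap at $y$ has axis $(1,-y)$ and must contain the cap at $2y$. Its mass is therefore at least a constant times $y^{-3}$ for $1\le y<R/2$. For any $\alpha$, this fails once $R$ is large.

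## 3. Variational problems with congestion

Let $\varepsilon,\tau>0$, let $V\in C^2(\bar Y)$, and let $W\in C^2(\bar Y\times\bar Y)$ be symmetric. We take
$$\mathcal F(\nu)=\varepsilon\int\bar\nu\log\bar\nu\,dy+\int V\,d\nu+\frac12\iint W\,d\nu\,d\nu,\qquad\mathcal G(\mu)=\tau\int\log\frac{d\mu}{d\mu_0}\,d\mu,$$
with value $+\infty$ when the density does not exist. Put $F_\nu=V+\int W(\cdot,y')\,d\nu(y')$.

Whenever $\mu$ is free, we assume that $(c,\mu_0)$ has the form (1), satisfies (H1)–(H3), and has $\int e^{s|b|}d\mu_0<\infty$ for all $s$. Then (H1) holds for every $\mu$ with $\mathcal G(\mu)<\infty$.

### 3.1 Optimality conditions

These conditions are standard on compact spaces [3]. We include a proof because $X$ is unbounded.

**Lemma 12.**

1. If $\nu$ minimizes $\mathcal T_c(\mu,\cdot)+\mathcal F$, then $\bar\nu=e^{(\psi-F_\nu)/\varepsilon}$ for a potential $\psi$. Only (H1) is needed here.
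2. If $\bar\nu>0$ a.e. and $\mu$ minimizes $\mathcal T_c(\cdot,\nu)+\mathcal G$, then $d\mu/d\mu_0=e^{-u/\tau}$, where $u=\min_y\{c(\cdot,y)+\psi(y)\}$ for a potential $\psi$.

*Proof.* Let $\gamma=\mu(dx)\gamma_x(dy)$ be an optimal plan. Set
$$\psi_0=F_\nu+\varepsilon\log\bar\nu,\qquad u(x)=\int\big(c(x,\cdot)+\psi_0\big)\,d\gamma_x .$$
Given a Borel set $B\subset X$ and a dyadic cube $D\subset Y$, form $\gamma'$ by replacing $\gamma_x$ with the uniform law on $D$ for $x\in B$. Differentiate the total cost along $(1-s)\gamma+s\gamma'$ at $s=0$, using monotone convergence for the entropy. This gives
$$\int_B\Big(\frac1{|D|}\int_D\big(c(x,y)+\psi_0(y)\big)\,dy-u(x)\Big)\,d\mu\ge0 .$$
So, for $x$ in a set $X_0$ of full measure, $u(x)-c(x,\cdot)\le\psi_0$ a.e. In particular, $\bar\nu>0$ a.e.

Let $\psi=\sup_{x\in X_0}\{u(x)-c(x,\cdot)\}$. A countable subfamily has the same supremum, so $\psi\le\psi_0$ a.e. Then
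$$\int\psi_0\,d\nu=\int(u-c)\,d\gamma\le\int\psi\,d\nu\le\int\psi_0\,d\nu .$$
Hence $\psi=\psi_0$ a.e., and $\gamma$ uses only best responses to $\psi$. This proves the first part.

For the second, exchange $x$ and $y$, and use $\mu_0$ conditioned on dyadic cubes. We find that $-\tau\log(d\mu/d\mu_0)$ agrees $\mu_0$-a.e. with a function $u=\inf_{y\in Y_0}\{c(\cdot,y)-v(y)\}$, where $\nu(Y_0)=1$ and $u+v=c$ holds $\gamma$-a.e. Then $\psi=\sup_x\{u(x)-c(x,\cdot)\}$ is the required potential. ∎

### 3.2 Minimizing over the low dimensional marginal

**Theorem 13.** Suppose that $D^2V(y)+D^2_{yy}W(y,y')\ge\kappa I$ for all $y,y'$, and that one of the following holds:

- $(c_a,\mu)$ satisfies $(C_K)$, and $\kappa\ge a+\varepsilon K$;
- $(c,\mu)$ has the form (1) with $0\le A_z\le\delta I$, and $\kappa>\varepsilon\beta\delta^2$.

Then every minimizer $\nu$ of $\mathcal T_c(\mu,\cdot)+\mathcal F$ is nested. It has a potential $\psi\in C^{1,1}_{\rm loc}(Y)$ with
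$$G(y,D\psi,D^2\psi)=\bar\nu=e^{(\psi-F_\nu)/\varepsilon}\quad\text{a.e.}$$
If $(c,\mu)$, $V$ and $W$ are smooth, so are $\psi$, $\bar\nu$ and the optimal map.

*Proof.* By Example 5, the second case reduces to the first with a small $a>0$. By Lemma 12, $\psi-a|y|^2/2$ is a potential for $c_a$, and it is related to $\bar\nu$ through
$$\Gamma(y,t)=\exp\Big(\frac{t+a|y|^2/2-F_\nu(y)}\varepsilon\Big).$$
Since $D^2F_\nu\ge(a+\varepsilon K)I$, Theorem 6 and Corollary 9 apply. ∎

**Example 14 (optimality of the constant).** Let $0<\kappa<\varepsilon\beta\delta^2$. Take $Z=(0,\delta)$, $A_z=zI$, and $b\sim N(0,\beta^{-1}I)$ independent of $z$. Let $Y=B_R$, $V=\kappa|y|^2/2$ and $W=0$. The minimizer is unique by strict convexity, so it is radial, and so is $\psi$.

Suppose the model is nested. Then $\psi+z|y|^2/2$ is convex for each $z\in Z$. Hence $\psi$ is convex and minimal at $0$, and Lemma 12 gives
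$$\bar\nu(0)\le\Big(\int_{B_R}e^{-\kappa|y|^2/(2\varepsilon)}\,dy\Big)^{-1}.$$
The right side tends to $(\kappa/2\pi\varepsilon)^{n/2}$ as $R\to\infty$.

A best response $y$ of $(b,z)$ satisfies $(b-zy)\cdot y\ge0$, so $|y|\le|b|/z$. Thus $\nu(B_t)\ge\mu\{|b|<zt\}$. Letting $t\to0$ gives
$$\bar\nu(0)\ge(\beta/2\pi)^{n/2}\int z^n\,d\sigma .$$
The two bounds conflict if $R$ is large and $\sigma$ has most of its mass near $\delta$.

### 3.3 Minimizing over the high dimensional marginal, and double minimizations

**Theorem 15.** Let $(c,\mu_0)$ be as at the start of this section, with $0\le A_z\le\delta I$. Suppose that one of the following holds:

- $\nu$ is $\alpha$-log-concave with $\alpha>\beta\delta^2$, and $\mu$ minimizes $\mathcal T_c(\cdot,\nu)+\mathcal G$;
- $D^2V+D^2_{yy}W\ge\kappa I$ with $\kappa>\varepsilon\beta\delta^2$, and $(\mu,\nu)$ minimizes $\mathcal J$.

Then $(c,\mu,\nu)$ is nested. If $(c,\mu_0)$ and the remaining data ($\bar\nu$, or $V$ and $W$) are smooth, so are $\psi$, $T$, $\bar\nu$ and $d\mu/d\mu_0$.

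*Proof.* Write $\mu_0=e^{-U_0}db\,\sigma(dz)$. By Lemma 12, $\mu$ has the same form with $U=U_0+u/\tau$. As a function of $b$, $u$ is a minimum of affine functions with slopes in $-\bar Y$. So it is concave and uniformly Lipschitz in $b$. Thus $(c,\mu)$ satisfies (H3), and has the form (1) with the same $\beta$.

Theorem 10 or Theorem 13 now gives nestedness. Their proofs also show that $\psi$ is uniformly convex, is locally $C^{1,1}$, and solves (2).

At $x=(\chi(y,D\psi(y),z),z)$ we have $u(x)=c(x,y)+\psi(y)$. So (2) can be rewritten as
$$G^\tau(y,D\psi,D^2\psi)=e^{\psi/\tau}\bar\nu .$$
Here $G^\tau$ has the weight $r_0\,e^{-c(\chi,z,y)/\tau}$, where $r_0$ is the weight of $\mu_0$. For smooth data, $G^\tau$ is smooth and the right side is a smooth positive function of $(y,\psi)$. The proof of Corollary 9, applied to $c_\lambda$ with small $\lambda>0$, shows that $\psi$ and $T$ are smooth. So is $u=c(\cdot,T)+\psi(T)$. ∎

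## 4. Hedonic pricing with multidimensional goods

Goods now range over $Y=\mathbb R^n$. We minimize
$$\mathcal T_{c_1}(\mu_1,\nu)+\mathcal T_{c_2}(\mu_2,\nu) \tag{9}$$
over probability measures $\nu$ with finite second moment.

Sellers have types $w$ in a bounded, open, convex set $X_2\subset\mathbb R^n$, and cost $c_2=-w\cdot y$. This includes the costs $h(y)-w\cdot y$, since $h$ can be moved into $c_1$.

Buyers have types in $\mathbb R^n\times Z$, and $\mu_1$ has the form used in Section 2. We assume that $c_1$ is $C^\infty$, that $(c_1,\mu_1)$ satisfies (H2) and (H3) on $Y=\mathbb R^n$, and that
$$0<\underline aI\le D^2_{yy}c_1\le\overline aI,\qquad|c_1(\cdot,0)|+|D_yc_1(\cdot,0)|^2\in L^1(\mu_1).$$

**Theorem 16.** Let $\mu_2$ be $\alpha$-log-concave on $X_2$. Suppose that one of the following holds:

- $(c_1,\mu_1)$ satisfies (B), and $\alpha$ exceeds a constant depending only on $(c_1,\mu_1)$;
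- $(c_1,\mu_1)$ has the form (1), and $\overline a/\underline a<1+\sqrt{\alpha/\beta}$.

Then (9) has a unique minimizer $\nu$. It has a positive density on $\mathbb R^n$, and both models $(c_i,\mu_i,\nu)$ are nested. Their potentials are $-v$ and $v$, where $v\in C^{1,1}$ and $0\le D^2v\le aI$ for some $a<\underline a$. If $(c_1,\mu_1)$ and $\bar\mu_2$ are smooth, so are $v$, $\bar\nu$ and both optimal maps.

*Proof.* As in [6], we match buyers with sellers for the cost
$$\hat c(x,w)=\min_y\{c_1(x,y)-w\cdot y\}.$$
The minimizer is $y(x,w)=-D_w\hat c(x,w)$, and it is characterized by $b=\chi(y,-w,z)$. Therefore $(\hat c,\mu_1)$ satisfies (H1)–(H3) with target $X_2$, and
$$\hat\chi(w,y,z)=\chi(y,-w,z),\qquad\hat A=-A(y,-w,z)^{-1},\qquad\hat r=(r\det A)(y,-w,z).$$

Fix $0<a<\underline a$. The cost $\hat c+|w|^2/(2a)$ is uniformly convex in $w$. In the first case $\hat c$ inherits (B), so this cost satisfies $(C_K)$ with $K$ independent of $X_2$. We require $\alpha\ge K$.

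In the second case, $\hat A$ depends only on $z$. By (3), the new weight is
$$e^{-U(A_zp+(A_z/a-I)w,\;z)}\det A_z .$$
Lemma 3 gives $K=\beta(\overline a/a-1)^2$, which is at most $\alpha$ for $a$ close to $\underline a$.

In both cases Theorem 6 applies. The potential $\varphi$ of $(\hat c,\mu_1,\mu_2)$ is $a^{-1}$-convex and locally $C^{1,1}$, with no subgradients on $\partial X_2$. So $D\varphi:X_2\to\mathbb R^n$ is a locally bi-Lipschitz bijection. Set
$$v=\varphi^*,\qquad\nu=(D\varphi)_\#\mu_2 .$$
Then $v$ is Lipschitz, $0\le D^2v\le aI$, and $\nu$ has a positive density.

If $x$ is matched with $w$, then $y=D\varphi(w)$ equals $y(x,w)$. In particular, $\nu$ has finite second moment, and
$$D_yc_1(x,y)=w=Dv(y).$$
The functions $c_1(x,\cdot)-v$ and $c_2(w,\cdot)+v$ are convex, so both are minimal at $y$. Thus $-v$ and $v$ are potentials, and both models are nested.

For any competitor, (9) is at least
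$$\int\min_y(c_1-v)\,d\mu_1+\int\min_y(c_2+v)\,d\mu_2,$$
with equality exactly when both plans use best responses. So $\nu$ is a minimizer. It is the only one, because each buyer has a unique best response. Smoothness follows from Corollary 9 and $D^2\varphi\ge a^{-1}I$. ∎

**Example 17 (optimality of the constant).** Let $\overline a/\underline a>1+\sqrt{\alpha/\beta}$. Take $Z=(\underline a,\overline a)$, $A_z=zI$, and $b\sim N(0,\beta^{-1}I)$ independent of $z$. Let $\mu_2$ be $N(0,\alpha^{-1}I)$ conditioned on $B_R$.

By gluing plans, minimizers of (9) are the laws of $y=(b+w)/z$ under optimal plans for $\hat c$. The potential $\varphi$ is unique up to a constant, hence radial. So $y=D\varphi(w)$ is parallel to $w$, and the law of $(y,w)$ is symmetric about the origin. Monotonicity of the sellers' plan, applied to $\pm(y,w)$, gives $w\cdot y\ge0$.

Suppose the buyers' model is nested, with potential $-v$. Then $w=Dv(y)$, so $y\ne0$ almost surely. For each $z'\in Z$, the vector $z'y-w$ is a subgradient of $z'|\cdot|^2/2-v$ at $y$. Monotonicity at $\pm(y,w)$ gives $|w|\le\underline a|y|$, and hence $|b|\ge(z/\underline a-1)|w|$. As in Example 14,
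$$\bar\mu_2(0)\ge(\beta/2\pi)^{n/2}\int(z/\underline a-1)^n\,d\sigma .$$
The left side tends to $(\alpha/2\pi)^{n/2}$ as $R\to\infty$. This is a contradiction if $R$ is large and $\sigma$ has most of its mass near $\overline a$.

Theorem 16 does not cover markets in which both sides have dimension greater than $n$.

## Appendix A. Density bounds do not imply nestedness when $n\ge2$

For $n=1$, a sufficiently large density implies nestedness [17, Corollary 4]. In the next statement, $\inf\bar\nu$ can be made arbitrarily large by conditioning a Gaussian on a small ball $Y$.

**Proposition 18.** Let $n\ge2$ and $c=z|y|^2/2-b\cdot y$, with $z$ uniform on $(0,\delta)$ and $b$ an independent standard Gaussian. Let $\nu$ be smooth and $\alpha$-log-concave, with $\alpha>\delta^2$. For every $\eta\in(0,1)$ there is a probability density $\bar\nu'$ with $|\bar\nu'/\bar\nu-1|\le\eta$ such that $(c,\mu,\nu')$ is not nested.

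*Proof.* By Example 5, Theorem 6 and Corollary 9, $\psi$ is smooth and uniformly convex. Fix a ball $B\Subset Y$ with centre $y_0$. Let $Q_0=D^2\psi(y_0)$, and let $s>0$ be small.

Lower one eigenvalue of $Q_0$ to $-s$, and raise a second one so that $G(y_0,D\psi(y_0),\cdot)$ stays constant. This is possible because $G$ is affine in the second eigenvalue, with slope bounded below by a positive constant. We obtain a smooth path $Q_t\ge-sI$, $t\in[0,1]$, bounded independently of $s$, such that $Q_1$ has the eigenvalue $-s$.

For small $\rho$, take the classical logarithmic cut-off $\zeta\in C_c^\infty(B_\rho(y_0);[0,1])$, equal to $1$ near $y_0$, with
$$|y-y_0|\,|D\zeta|+|y-y_0|^2|D^2\zeta|\le\rho .$$
Define
$$\psi'(y)=\psi(y)+\tfrac12(y-y_0)\cdot(Q_{\zeta(y)}-Q_0)(y-y_0).$$
As $\rho\to0$, we have $\psi'-\psi\to0$ in $C^1$, and $D^2\psi'=Q_\zeta+o(1)$ on $B_\rho(y_0)$. So, for small $\rho$, $D^2\psi'\ge-2sI$, and
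$$G(y,D\psi',D^2\psi')=(1+o(1))\,\bar\nu\quad\text{uniformly on }Y.$$

Let $\nu'$ be the law of the best response to $\psi'$, which is unique for a.e. $x$. Best responses lie in $Y$, because one on $\partial Y$ would be a local, hence global, minimizer of $c(x,\cdot)+\psi$.

By the area formula, $\bar\nu'(y)$ is the integral defining $G(y,D\psi',D^2\psi')$, restricted to those $z$ for which $\psi'+z|\cdot|^2/2$ lies above its tangent plane at $y$. Every $z\ge2s$ qualifies. If $y\notin B$ and $\rho$ is small, every $z$ qualifies, by the uniform convexity of $\psi$. The omitted part of the integral is therefore $O(s)$ on $B$ and zero elsewhere. Choosing $s$ and then $\rho$ small gives $|\bar\nu'/\bar\nu-1|\le\eta$.

Finally, $\psi'$ is the potential for $\nu'$. For $y$ near $y_0$ and $z<s/2$, the matrix $D^2\psi'(y)+zI$ has a negative eigenvalue. So $y$ is critical but not optimal for the type $(D\psi'(y)+zy,\,z)$, and the model is not nested. ∎
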